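\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bar\theta}

\title{Auditing for Core Stability without Seeing the Ballots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Munagala, Shen and Wang measure how far a committee of size $k$ is from the core by the factor by which the voters' entitlements must shrink before it becomes stable. Their auditor reads every ballot in full. We ask how much of a ballot an auditor really needs. Our auditor sees only the \emph{tallies of order $d$} of an approval election: for each set of at most $d$ candidates, the fraction of voters who approve all of them. This is what one can learn by asking $d$ questions to each of arbitrarily many random voters.

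Our main result is that, for every constant approximation factor greater than one, the necessary and sufficient order is $\Theta(k^{3/4})$, however many candidates there are. For a factor $1+\eps$ with $0<\eps\le 1$, it is $\Theta(\min\{k,(k^3\log(2/\eps)/\eps)^{1/4}\})$. For constant factors, we also show that auditing Lindahl priceability takes order $\Theta(k^{3/4})$, that auditing the sub-core takes $\Theta(\sqrt{k\log k})$, and that auditing the core with general sizes or additive utilities takes $\Omega(k)$. In contrast, order $O(\sqrt k)$ suffices to \emph{elect} an approval committee within any such factor of the core. These bounds concern information, and place no limit on running time.
\end{abstract}

\section{Introduction}
In an {\sc Approval Election}, each voter approves a subset of a set $C$ of $m$ candidates, and a committee $W$ of at most $k$ candidates is chosen. A voter's utility for a committee is the number of its members that she approves. We write $A$ for the ballot of a uniformly random voter, and call its distribution the \emph{profile}.

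\paragraph{Auditing the Core.} A committee is in the \emph{core}~\cite{JR} if no nonempty set $T$ of candidates is strictly preferred to it by a $|T|/k$ fraction of the voters. Munagala, Shen and Wang~\cite{MSW} proposed to audit a given committee by computing
\[
\theta_c=\min_{T\neq\varnothing}\ \frac{|T|/k}{\Pr\big[\,|A\cap T|>|A\cap W|\,\big]}.
\]
The committee is in the core when $\theta_c>1$. Otherwise, some group can improve on it while spending only a $\theta_c$ fraction of its share of the seats. They define similar scores $\theta_\ell\le\theta_c\le\theta_{sc}$ for a stronger notion, Lindahl priceability, and a weaker one, the sub-core. Only values up to $1$ represent violations, so we write $\bt=\min\{1,\theta\}$ for each score.

\paragraph{Auditing from Tallies.} An outside auditor may have no access to the ballots. An election authority may release only aggregate counts, since a long pattern of approvals can identify a voter. A survey or an online platform may show each participant only a few candidates~\cite{HKPTW}. In both cases the auditor sees how small sets of candidates are approved together. However, whether a voter prefers $T$ to $W$ can depend on her opinion of $2k$ candidates. This suggests the following question.

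\begin{quote}
How many entries of a ballot must be observed together in order to tell a stable committee from one that is far from stable?
\end{quote}

\begin{definition}
The \emph{tallies of order $d$} are the numbers $\Pr[Q\subseteq A]$ for $Q\subseteq C$ with $|Q|\le d$. An \emph{$\alpha$-approximate audit of order $d$} maps $C$, $W$ and these tallies to a number in $[\bt_c/\alpha,\bt_c]$. We let $d_c(k,\alpha)$ be the least $d$ for which such an audit exists for all elections with committee size $k$. We define $d_\ell$ and $d_{sc}$ in the same way from $\bt_\ell$ and $\bt_{sc}$.
\end{definition}

Order $2k$ determines $\bt_c$ and $\bt_{sc}$ exactly. Throughout, $k$ is larger than a suitable absolute constant.

\subsection{Our Results}
\paragraph{Tight Bounds for the Core.} In Sections~\ref{sec:lower} and~\ref{sec:upper}, we show that
\[
d_c(k,1+\eps)=\Theta\left(\min\left\{k,\ \left(\frac{k^3\log(2/\eps)}{\eps}\right)^{1/4}\right\}\right)\qquad\text{for all }0<\eps\le1,
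\]
with absolute implied constants. For $2\le\alpha\le k/10$, we show that $d_c(k,\alpha)$ is $(k^3/\alpha)^{1/4}$ up to a factor $O(\log^2\alpha)$. In particular, $d_c(k,\alpha)=\Theta(k^{3/4})$ for every constant $\alpha>1$.

The exponent comes from two competing effects. Counting the supporters of a deviation of size $t$ takes order about $\sqrt{kt}$, and the difficulty is to separate voters who narrowly gain from those who narrowly do not. On the other hand, a voter who gains $t$ approved candidates and loses $t$ can be won over by adding about $k/t$ random members of $W$ to the deviation. When $t\gg\sqrt k$ this costs almost nothing, so the auditor need not make the distinction. The hardest deviations therefore have size about $\sqrt k$, and they take order $\sqrt{k\cdot\sqrt k}$.

\paragraph{Other Settings and Notions.} Fix a constant $\alpha>1$. With general sizes or with general additive utilities, order $\Omega(k)$ is necessary (Section~\ref{sec:general}). For {\sc Approval Elections}, we show that $d_\ell(k,\alpha)=\Theta(k^{3/4})$, even though the fractional deviations behind $\theta_\ell$ may involve all $m$ candidates (Section~\ref{sec:lindahl}). We also show that $d_{sc}(k,\alpha)=\Theta(\sqrt{k\log k})$ (Section~\ref{sec:subcore}). This reverses the computational comparison in~\cite{MSW}, where Lindahl priceability can be audited in polynomial time and the sub-core is {\sc NP-Hard} to audit.

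\paragraph{Electing and Polling.} In Section~\ref{sec:elect}, we show that order $O(\sqrt k)$ suffices to choose a committee with $\theta_c>1/\alpha$. Electing an almost stable committee thus takes polynomially lower order than auditing a given one. We also consider auditors who poll random voters. Our lower bounds hold for adaptive polls of any size. Our core audit can be run on a finite but very large poll, and we show that $2^{\Omega(\sqrt k)}$ respondents are necessary unless $\Omega(k)$ questions per respondent are allowed.

\subsection{Related Work}
\paragraph{Incomplete Votes.} Tallies of order $d$ are equivalent to the exact queries of size $d$ introduced by Halpern et al.~\cite{HKPTW}, which is the work closest to ours. They study how many queries are needed to find a representative committee. They obtain justified representation with queries of size $2k/3$, and extended justified representation with queries of size greater than $k$. Brill and Peters~\cite{BP} obtain EJR+ with queries of size $k$. Halpern, Hossain and Tucker-Foltz~\cite{HHT} use indistinguishable profiles to study which single-winner rules can be computed from small queries. Springham et al.~\cite{SEKP} elicit interval preferences, and Kehne~\cite{Kehne} studies finding and certifying justified representation from sampled ballots. We know of no earlier bounds on the query size needed to audit the core.

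\paragraph{Polynomial Approximation.} The relation between low-order marginals and low-degree polynomials underlies approximate inclusion--exclusion~\cite{LN,KLS} and bounded indistinguishability~\cite{BIVW}. We use the degree bounds of~\cite{Paturi,BCWZ,deWolf} as black boxes, and our result for the sub-core follows quickly from them. For the core, a direct application gives no saving, because ``prefers $T$ to $W$'' contains the majority function on $\Omega(k)$ bits. Our upper bounds use the classical Jackson kernel, in the role that amplitude estimation~\cite{BHMT} plays in quantum counting. Our lower bounds need dual polynomials that are concentrated near one point. Such objects appear in~\cite{Spalek,BKT}, and we borrow from~\cite{Spalek} the use of perfect squares as nodes.

\section{Tallies and Polynomials}
\label{sec:prelim}
We identify a ballot with its indicator vector. The tallies of order $d$ then determine $\E[P(A)]$ for every polynomial $P$ of degree at most $d$. Given $W$ and $T$, a voter's loss and gain are the linear forms
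\[
u=|A\cap(W\setminus T)|,\qquad v=|A\cap(T\setminus W)|.
\]
She prefers $T$ exactly when $u<v$. By the definition of $\theta_c$, every set $T$ satisfies
\begin{equation}\label{eq:support}
\Pr[u<v]\le\frac{|T|}{k\bt_c}.
\end{equation}

\begin{lemma}\label{lem:major}
Suppose that for every $W$, and every $T$ with $1\le|T|\le k$, there is a polynomial $P_T\ge\one[u<v]$ of degree at most $d$ such that $\E[P_T]\le\alpha|T|/(k\bt_c)$ in every profile. Then $d_c(k,\alpha)\le d$.
\end{lemma}
\begin{proof}
The number $\max\{1,\max_T k\,\E[P_T]/|T|\}$ lies in $[1/\bt_c,\alpha/\bt_c]$. Output its reciprocal.
\end{proof}

The following known bounds are stated in univariate form. The first combines~\cite{Paturi} and~\cite{deWolf}, the second is from~\cite{Paturi}, and the third is from~\cite{BCWZ}.

\begin{lemma}[Approximate Degree]\label{lem:degree}
Let $0<\delta\le1/3$. There is an absolute constant $c_0>0$ such that:
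\begin{enumerate}
\item Every $f:\{0,\dots,k\}\to\{0,1\}$ that is constant on the arguments greater than $s$ is within $\delta$ of a polynomial of degree $O(\sqrt{k(s+\log(1/\delta))})$.
\item For $1\le r\le r'$, a polynomial within $1/3$ of $\one[j=0]$ on $\{-r,\dots,r'\}$ has degree at least $c_0\sqrt{rr'}$.
\item A polynomial within $\delta$ of $\one[j=0]$ on $\{0,\dots,k\}$ has degree at least $c_0\min\{k,\sqrt{k\log(1/\delta)}\}$.
\end{enumerate}
\end{lemma}

A finitely supported $\psi:\mathbb Z\to\mathbb Q$ \emph{annihilates} a polynomial $p$ if $\sum_j\psi(j)p(j)=0$. We write $\psi=\psi^+-\psi^-$ for its positive and negative parts, and call $\sum_j|\psi(j)|$ its \emph{norm}. We use parts 2 and 3 in dual form. If no polynomial of degree less than $D$ is within $\delta$ of $\one[j=0]$ on a finite set, then all such polynomials satisfy $|p(0)|\le\delta^{-1}\max_{j\neq0}|p(j)|$ on that set. By LP duality, they are all annihilated by some $\psi$ on that set with
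\begin{equation}\label{eq:dual}
\psi(0)=1,\qquad\sum_{j\ne0}|\psi(j)|\le1/\delta.
\end{equation}

\section{Lower Bounds for Auditing the Core}
\label{sec:lower}
Our stable instances will be \emph{Lindahl priceable}~\cite{MSW}. This means that each voter can be given a nonnegative price for each candidate, so that every candidate has average price at most $1/k$, and every set that a voter strictly prefers to $W$ costs her more than $1$. In this case $\bt_\ell=\bt_c=\bt_{sc}=1$.

An \emph{$\alpha$-fooling pair of order $d$} is a committee $W$ together with two profiles that have the same tallies of order $d$, such that $W$ is Lindahl priceable in the first and has $\theta_c<1/\alpha$ in the second. Such a pair shows that $d_c(k,\alpha)>d$ and $d_\ell(k,\alpha)>d$.

\begin{theorem}\label{thm:lower}
For $2\le\alpha\le k/10$, there is an $\alpha$-fooling pair of order $\Omega\big((k^3/\alpha)^{1/4}/\log^2\alpha\big)$.
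\end{theorem}

\begin{theorem}[Proved in Appendix~\ref{app:small}]\label{thm:small}
For $0<\eps\le1$, there is a $(1+\eps)$-fooling pair of order $\Omega\big(\min\{k,(k^3\log(2/\eps)/\eps)^{1/4}\}\big)$.
\end{theorem}

In all lower bounds we take the approximation factor to be rational, enlarging it slightly if necessary. The profiles are then rational, and so describe finite elections.

\paragraph{The Instances.} Let $C=W\cup T_0$, where $|W|=k$ and $T_0$ consists of $t$ further candidates. A nonnegative $\nu$ on $\{0,\dots,k\}$ of total mass at most $1$ defines a profile as follows. With probability $\nu(u)$, the voter has \emph{type} $u$: she approves all of $T_0$ and a uniformly random $u$-subset of $W$. With the remaining probability, she approves nothing.

\begin{lemma}\label{lem:instances}
These profiles have the following properties.
\begin{enumerate}
\item If $\nu'-\nu$ annihilates all polynomials of degree at most $d$, then $\nu$ and $\nu'$ give the same tallies of order $d$.
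\item The set $T_0$ is preferred to $W$ by a fraction $\sum_{u<t}\nu(u)$ of the voters.
\item The committee $W$ is Lindahl priceable if
\begin{equation}\label{eq:prices}
\sum_{u<t}\frac{\nu(u)}{u+1}<\frac1k\qquad\text{and}\qquad\sum_{u<t}\nu(u)+\sum_{u\ge t}\frac{u}{u-t+1}\,\nu(u)<1.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
A nonempty $Q$ with $|Q\cap W|=j$ has tally $\sum_u\nu(u)\binom uj/\binom kj$. This gives the first claim, and the second is immediate.

For the third, take $\kappa>1$ close to $1$. A voter of type $u<t$ has price $\kappa/(u+1)$ for every candidate she approves. A voter of type $u\ge t$ has price $\kappa/(u-t+1)$ for every member of $W$ she approves. All other prices are zero. A set that a voter prefers to $W$ has at least $u+1$ approved candidates, at least $u-t+1$ of them in $W$, so it costs her at least $\kappa$. The first inequality in~\eqref{eq:prices} bounds the average price of a candidate in $T_0$ by $1/k$. The second does the same for a member of $W$, since type $u$ approves it with probability $u/k$.
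\end{proof}

The second inequality in~\eqref{eq:prices} also ensures that $\nu$ has mass less than $1$.

\paragraph{Localizing a Dual Polynomial.} We need to move mass across the threshold $t$ while disturbing the other types very little. For $1\le r\le r'$, let $a_{-r},\dots,a_{r'}$ be the weights that~\eqref{eq:dual} gives for Lemma~\ref{lem:degree}(2). Thus $a_0=1$ and $\sum_{j\ne0}|a_j|\le3$.

\begin{lemma}\label{lem:local}
Let $L$ be a positive integer, and let $Y$ be a finite set of integers not divisible by $L$. Put
\[
\omega(x)=\prod_{y\in Y}\Big(1-\frac xy\Big),\qquad\beta_y=\prod_{y'\in Y\setminus\{y\}}\frac{y'}{y'-y},\qquad b_y=\beta_y\sum_j\frac{a_j\,y}{y-Lj}.
\]
Then every polynomial $f$ of degree less than $c_0\sqrt{rr'}$ satisfies
\begin{equation}\label{eq:local}
f(0)-\sum_{y\in Y}b_yf(y)+\sum_{j\ne0}\frac{a_j}{\omega(Lj)}f(Lj)=0.
\end{equation}
\end{lemma}
\begin{proof}
By partial fractions, $q(x)=f(x)/\omega(x)-\sum_y\beta_yf(y)\,y/(y-x)$ is a polynomial of degree at most $\deg f$. Hence $\sum_ja_jq(Lj)=0$, which is~\eqref{eq:local}.
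\end{proof}

\begin{lemma}\label{lem:witness}
Let $\alpha\ge2$, $N=\lceil\log_2(24\alpha)\rceil$ and $L=3N^2$. For integers $t\ge2L$ and $K\ge2t$, there is a $\psi$ on $\{0,\dots,K\}$ that annihilates all polynomials of degree less than $c_0\sqrt{Kt}/(4L)$ and satisfies
\[
\psi(t-1)=1,\qquad\sum_{u<t}\frac{\psi^-(u)}{u+1}\le\frac1{4\alpha t},\qquad\sum_{u<t}\psi^-(u)+\sum_{u\ge t}\frac{u}{u-t+1}\,\psi^-(u)\le27t.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:local} with $r=\lfloor t/(2L)\rfloor$, $r'=\lfloor K/(2L)\rfloor$, $Y=\{1,4,\dots,N^2\}$ and $f(x)=p(t-1+x)$. Let $\psi(u)$ be the coefficient of $p(u)$ in~\eqref{eq:local}. Then $\psi(t-1)=1$, the support lies in $[t/2-1,K]$, and $\sqrt{rr'}\ge\sqrt{Kt}/(4L)$.

For $j\ne0$, each factor of $\omega(Lj)$ has absolute value at least $2$. The last sum in~\eqref{eq:local} therefore contributes norm at most $3\cdot2^{-N}\le1/(8\alpha)$. It is the only source of negative values below $t$, and $u+1\ge t/2$ on the support. This proves the first inequality.

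Next, $|\beta_{i^2}|=2(N!)^2/((N-i)!\,(N+i)!)\le2$, and $|y/(y-Lj)|\le1$ for all $y\in Y$ and all $j$. Hence $|\psi(t-1+i^2)|\le8$. The coefficient of $\psi^-(u)$ in the second inequality is at most $t$ everywhere, and at most $2t/i^2$ at $u=t-1+i^2$. The left side is thus at most $t/(8\alpha)+16t\sum_ii^{-2}\le27t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t=\lfloor\sqrt{k/\alpha}/8\rfloor$, and suppose first that $t\ge2L$. Take $\psi$ from Lemma~\ref{lem:witness} with $K=k$, and set
\[
\lambda=2\alpha t/k,\qquad\nu=\lambda\psi^-,\qquad\nu'=\lambda\psi^+.
\]
For $\nu$, the left sides in~\eqref{eq:prices} are at most $1/(2k)$ and $54\alpha t^2/k<1$, so $W$ is Lindahl priceable. Since $\psi$ annihilates constants, $\nu'$ has the same mass as $\nu$. Under $\nu'$, at least a $\lambda$ fraction of the voters prefers $T_0$, so $\theta_c\le1/(2\alpha)$. The tallies agree up to order $\Omega(\sqrt{kt}/L)$, as required.

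If $t<2L$, then $(k^3/\alpha)^{1/4}\le4\sqrt{kL}$, and the claimed order is $O(\sqrt k)$. The proof of Theorem~\ref{thm:subcore}, which does not depend on this theorem, gives an $\alpha$-fooling pair of order $\Omega(\sqrt k)$.
\end{proof}

\section{An Optimal Audit for the Core}
\label{sec:upper}
The next theorem, together with the trivial bound $2k$, gives the upper bounds for the core stated in the introduction.

\begin{theorem}\label{thm:upper}
For $0<\eps\le k$, we have $d_c(k,1+\eps)=O\big((k^3\log(2+1/\eps)/\eps)^{1/4}\big)$.
\end{theorem}

\subsection{A Polynomial for Comparing Two Counts}
We use a polynomial that compares two numbers, and whose error decays as their square roots move apart.

\begin{lemma}\label{lem:compare}
For $B,\sigma>0$ and $0<\eta\le1/2$, there is a polynomial $J(U,V)$ of degree $O(\sqrt B\log(1/\eta)/\sigma)$ that maps $[0,B]^2$ into $[0,1]$ and satisfies the following on this square:
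\begin{enumerate}
\item If $U\le V$, then $J(U,V)\ge1-\eta$.
\item If $\sqrt U-\sqrt V\ge y\sigma$ and $y\ge1$, then $J(U,V)\le\eta y^{-8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\sigma_0=\sigma/5$, $M=\lceil8\sqrt B/\sigma_0\rceil$ and $h=4+\lceil\log_2(1/\eta)\rceil$. Draw $\xi\in[-\pi/2,\pi/2]$ with density $F(\xi)$ proportional to $(\sin(M\xi)/(M\sin\xi))^{2h}$. The base of this power is at least $1/2$ for $|\xi|\le1/M$, and its absolute value is always at most $2/(M|\xi|)$. Therefore
\[
\Pr[|\xi|>x]\le M4^h\int_x^\infty\Big(\frac2{M\xi}\Big)^{2h}d\xi\le\Big(\frac4{Mx}\Big)^{2h-1}.
\]
Write $U=B\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and let $X_U=\sqrt B\,|\sin(\varphi+\xi)|$. Since $|X_U-\sqrt U|\le\sqrt B|\xi|$, for $y\ge1$ we have
\[
\Pr\big[|X_U-\sqrt U|>y\sigma_0\big]\le(2y)^{-(2h-1)}\le\eta y^{-8}/2.
\]
Define $J(U,V)=\Pr[X_U\le X_V+2\sigma_0]$, with the two variables drawn independently. Both properties follow by a union bound.

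It remains to see that $J$ is a polynomial. We can expand $F(\xi)=\sum_{i=0}^{h(M-1)}F_i\cos(2i\xi)$. The variable $X_U$ equals $\sqrt B\sin\tau$, where $\tau\in[0,\pi)$ has density $F(\tau-\varphi)$. Replacing $\tau$ by $\pi-\tau$ with probability $1/2$ does not change $X_U$, and turns this density into
\[
\tfrac12\big(F(\tau-\varphi)+F(\tau+\varphi)\big)=\sum_iF_i\cos(2i\tau)\cos(2i\varphi).
\]
Here $\cos(2i\varphi)$ is a polynomial of degree $i$ in $\cos2\varphi=1-2U/B$. Now $J$ is the integral of a product of two such densities over a fixed region. It is therefore a polynomial of degree at most $2h(M-1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Fix $T$ with $t=|T|\in[1,k]$, and set
\[
\eta=\frac{\min\{1,\eps\}}{100},\qquad\Lambda=\ln\frac1\eta,\qquad s=\Big\lceil20\sqrt{k\Lambda/\eps}\Big\rceil,\qquad\rho=\frac{4\Lambda}s.
\]
We construct the polynomial $P_T$ of Lemma~\ref{lem:major} with degree $O(\sqrt{ks})$, which is the claimed bound. Take $J$ from Lemma~\ref{lem:compare} with $B=k$ and $\sigma=\rho\sqrt s/2=2\Lambda/\sqrt s$. Its degree is $O(\sqrt{ks})$. We compare gain and loss exactly when the loss is small, and use $J$ otherwise:
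\[
G=\sum_{j=0}^s\one[u=j]\,\one[v>j]+\one[t>s]\,\one[u>s]\,J(u,v).
\]
Since $v\le t$, we have $(1-\eta)\one[u<v]\le G\le1$.

\paragraph{Charging Errors to Larger Deviations.} We claim that in every profile,
\begin{equation}\label{eq:G}
\E[G]\le\frac{1+4\eta}{1-\eta}\Big(1+\frac\eps{50}\Big)\frac t{k\bt_c}.
\end{equation}
If $t\le s$, then $G=\one[u<v]$ and this follows from~\eqref{eq:support}. Suppose $t>s$. For $i\ge0$, let $E_i$ be the event that either $u<v$, or both $u>s$ and $u-v\le2^i\rho u$. We first show that
\begin{equation}\label{eq:pad}
(1-\eta)\Pr[E_i]\le\frac{t/k+2^{i+1}\rho}{\bt_c}.
\end{equation}
Let $\gamma=2^{i+1}\rho$. The bound is trivial if $\gamma\ge1$. Otherwise, form $T'$ by adding to $T$ each member of $W\setminus T$ independently with probability $\gamma$. A voter prefers $T'$ to $W$ if she approves more than $u-v$ of the added candidates. This is certain if $u<v$. For any other voter in $E_i$, we have $u-v\le\gamma u/2$, so by the Chernoff bound it fails with probability at most $e^{-\gamma u/8}\le e^{-\rho s/4}=\eta$. Now apply~\eqref{eq:support} to $T'$ and average. Since $\E|T'|\le t+\gamma k$, we obtain~\eqref{eq:pad}.

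Consider a ballot outside $E_i$. If $u\le s$, then $G=0$. If $u>s$, then $\sqrt u-\sqrt v\ge(u-v)/(2\sqrt u)\ge2^i\sigma$, so $G\le\eta4^{-i}$. The events $E_i$ increase with $i$, and eventually contain every ballot with $u>s$. Hence
\[
G\le\one[E_0]+\eta\sum_{i\ge0}4^{-i}\,\one[E_{i+1}].
\]
By~\eqref{eq:pad},
\[
(1-\eta)\,\bt_c\,\E[G]\le\frac tk+2\rho+\eta\Big(\frac{4t}{3k}+8\rho\Big)\le(1+4\eta)\Big(\frac tk+2\rho\Big).
\]
Finally, $t>s$ gives $2\rho\le8\Lambda t/s^2\le\eps t/(50k)$. This proves~\eqref{eq:G}.

\paragraph{Reducing the Degree.} Let $\delta=\eps/(10k)$, and note that $1/\delta\le s^2$. Each indicator of $u$ or $v$ in the definition of $G$ is constant on the arguments greater than $s$. Use Lemma~\ref{lem:degree}(1) to replace it by a polynomial with error $\delta/(3(s+2))$ and degree $O(\sqrt{ks})$. There are at most $s+2$ products, each of two factors in $[0,1]$, so the resulting polynomial $\tilde G$ is within $\delta$ of $G$.

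Let $P_T=(\tilde G+\delta)/(1-\eta)$. Then $P_T\ge\one[u<v]$, and~\eqref{eq:G} gives
\begin{equation}\label{eq:slack}
\E[P_T]\le\frac{1+4\eta}{(1-\eta)^2}\Big(1+\frac\eps{50}+\frac\eps5\Big)\frac t{k\bt_c}\le\Big(1+\frac\eps2\Big)\frac t{k\bt_c}.
\end{equation}
Lemma~\ref{lem:major} completes the proof. \qed

\section{General Sizes and Utilities}
\label{sec:general}
In participatory budgeting, candidates have sizes, $k$ is the budget, and utilities are additive. The score $\theta_c$ is defined with the total size of $T$ in place of $|T|$. The tallies of order $d$ give the joint distribution of a voter's utilities for any $d$ candidates. Either generalization alone removes the saving in Theorem~\ref{thm:upper}.

\begin{theorem}
Fix a constant $\alpha>1$. An $\alpha$-approximate audit of a committee of $k$ unit-size candidates needs order $\Omega(k)$ in each of two settings: approval utilities with arbitrary sizes for the other candidates, and additive utilities with unit sizes.
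\end{theorem}
\begin{proof}
We may assume that $\alpha\ge2$ and that $k$ is large in terms of $\alpha$. Use Lemma~\ref{lem:witness} with $t=\lfloor k/(64\alpha)\rfloor$ and $K=k$. Put $\lambda=2\alpha/k$, $\nu=\lambda\psi^-$ and $\nu'=\lambda\psi^+$. The two profiles agree up to order $\Omega(k)$.

For the first setting, give each candidate in $T_0$ size $1/t$. Under $\nu$, use the prices from Lemma~\ref{lem:instances}. They average at most $\kappa/(2kt)$ for a candidate in $T_0$, and at most $27\kappa\lambda t/k\le1/k$ for a member of $W$. Thus the average price of every set is at most its size divided by $k$. Each voter who prefers the set pays at least $\kappa>1$ for it, so $\theta_c>1$. Under $\nu'$, the set $T_0$ has size $1$ and is preferred by at least a $2\alpha/k$ fraction, so $\theta_c\le1/(2\alpha)$.

For the second setting, merge $T_0$ into one candidate of size $1$, with utility $t$ for the voters who approved $T_0$. The tallies still agree, no new deviation is created, and the deviation to $T_0$ remains available.
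\end{proof}

\section{Auditing Lindahl Priceability from Tallies}
\label{sec:lindahl}
We return to {\sc Approval Elections}. For $x\in\mathbb R_{\ge0}^C$, the numbers $z\ge0$ with
\[
\sum_{j\in A}\min\{x_j,z\}\ge(|A\cap W|+1)\,z
\]
form an interval $[0,z_x(A)]$, and $z_x\le\|x\|_1$. By~\cite[Theorem 6.3]{MSW}, the Lindahl priceability ratio equals the value of the LP relaxation of $\theta_c$. In our notation,
\[
\theta_\ell=\min_{x\ne0}\frac{\|x\|_1}{k\,\E[z_x]}.
\]

\begin{theorem}
For $0<\eps\le1$, we have $d_\ell(k,1+\eps)=O(k^{3/4}\eps^{-7/4}\log(2/\eps))$. For every constant $\alpha>1$, we have $d_\ell(k,\alpha)=\Theta(k^{3/4})$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. For the upper bound, fix $x$ with $\|x\|_1=1$. As in Lemma~\ref{lem:major}, it suffices to find a polynomial $P\ge z_x$ with $\E[P]\le(1+\eps)/(k\bt_\ell)$ in every profile. Let $\eta=\eps/10$, and take $J$ from Lemma~\ref{lem:compare} with $B=3k/\eta$ and $\sigma=\frac\eta8(\eta/k)^{1/4}$. It has the claimed degree.

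Fix a level $\zeta\in[\eta/k,1]$. Let $H=\{j:(1+\eta)x_j\ge\zeta\}$, so that $|H|\le2/\zeta$. Define the linear forms
\[
u=|A\cap(W\setminus H)|,\qquad v=|A\cap(H\setminus W)|,\qquad w=\sum_{j\in A\setminus H}x_j/\zeta.
\]
Both $U=u+1$ and $V=v+w$ lie in $[0,B]$. Put $J_\zeta=J(U,V)$. If $z_x\ge\zeta$, then $U\le V$, and so $J_\zeta\ge1-\eta$.

For $i\ge0$, let $\lambda_i=2^i\eta$ and $x^i=(1+\eta)x+(\lambda_i/k)\one_W$. Let $E_i(\zeta)$ be the event $z_{x^i}\ge\zeta$ if $\lambda_i\le k$, and the sure event otherwise. In both cases,
\begin{equation}\label{eq:levels}
\int_0^1\Pr[E_i(\zeta)]\,d\zeta\le\frac{1+\eta+\lambda_i}{k\bt_\ell}.
\end{equation}

Consider a ballot outside $E_i(\zeta)$, so that $\lambda_i\le k$. The integer $\Delta=U-v$ is then strictly larger than $\sum_{j\in A\setminus H}\min\{x^i_j/\zeta,1\}$. This gives
\[
\Delta\ge1,\qquad\Delta>(1+\eta)w,\qquad\Delta>u\cdot\min\{1,\lambda_i/(k\zeta)\}.
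\]
We claim that $\Delta/\sqrt U\ge\frac12(\lambda_i/k)^{1/4}$. This is clear if $\Delta\ge U/2$. Otherwise, $u\ge v>U/2>\Delta$ and $1/\zeta\ge v/2>U/4$. The third inequality then yields $\Delta^4\ge\Delta>\lambda_iu/(k\zeta)>\lambda_iU^2/(8k)$, which proves the claim. Consequently,
\[
\sqrt U-\sqrt V\ge\frac{\Delta-w}{2\sqrt U}\ge\frac{\eta\Delta}{4\sqrt U}\ge2^{i/4}\sigma,
\]
and $J_\zeta\le\eta4^{-i}$ on this ballot.

It follows that $J_\zeta\le\one[E_0(\zeta)]+\eta\sum_{i\ge0}4^{-i}\one[E_{i+1}(\zeta)]$. Define
\[
P=\frac\eta k+\frac1{1-\eta}\int_{\eta/k}^1J_\zeta\,d\zeta.
\]
This is a polynomial of degree at most $\deg J$, and $P\ge z_x$. By~\eqref{eq:levels},
\[
k\bt_\ell\,\E[P]\le\eta+\frac{1+2\eta+\eta\left(\frac43(1+\eta)+4\eta\right)}{1-\eta}\le1+7\eta\le1+\eps.\qedhere
\]
\end{proof}

\section{Auditing the Sub-core from Tallies}
\label{sec:subcore}
In the sub-core~\cite{MSW}, a voter supports $T$ only if $A\cap W\subsetneq A\cap T$. In the notation of Section~\ref{sec:prelim}, this means $u=0$ and $v\ge1$. The score $\theta_{sc}$ is defined like $\theta_c$, with this event in the denominator.

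\begin{theorem}\label{thm:subcore}
For $0<\eps\le k/10$, we have $d_{sc}(k,1+\eps)=\Theta\big(\min\{k,\sqrt{k\log(k/\eps)}\}\big)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:degree}(1), the product $\one[u=0]\one[v\ge1]$ is within $\eps/(2k)$ of a polynomial of degree $O(\sqrt{k\log(k/\eps)})$. Adding $\eps/(2k)$ gives a majorant with expectation at most $|T|/(k\bt_{sc})+\eps/k$. The upper bound follows as in Lemma~\ref{lem:major}, together with the trivial bound $2k$.

For the lower bound, let $\delta=2\eps/k\le1/5$, and take the $\psi$ that~\eqref{eq:dual} gives for Lemma~\ref{lem:degree}(3). Use the instances of Section~\ref{sec:lower} with $t=1$. Let $\nu$ be $\delta\psi^-$ plus a mass of $\max\{0,1-\eps/2\}/k$ at $0$, and let $\nu'=\nu+\delta\psi\ge0$. Since $\psi$ sums to zero, $\nu$ has mass at most $(1+\delta)/2+1/k<1$. Also $\nu(0)<1/k$, so~\eqref{eq:prices} holds. On the other hand, $\nu'(0)\ge(1+1.5\eps)/k$, and the voters of type $0$ support the single candidate in $T_0$. Hence $\theta_c\le\theta_{sc}<1/(1+\eps)$ under $\nu'$. By Lemma~\ref{lem:instances}, the two profiles agree up to the claimed order.
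\end{proof}

\section{Electing and Polling}
\label{sec:elect}
\subsection{Electing Takes Lower Order than Auditing}
An auditor has to handle every stable committee, while a voting rule only has to recognize one. We use the following recent theorem, on which none of our other results depends.

\begin{lemma}[Becker, Greger and Peters~\cite{BGP}]\label{lem:bgp}
Every {\sc Approval Election} with $m>k$ has a committee $W$ of size $k$ with the following property. Each voter can split one unit into a reserve $r$ and payments $p_j\in[0,r]$ for $j\in A\cap W$, so that each $j\in W$ receives average payment at most $1/k$, and each $j\notin W$ has $\E[r\cdot\one[j\in A]]<1/k$.
\end{lemma}

\begin{theorem}
For $0<\eps\le1$, a committee with $\theta_c>1/(1+\eps)$ can be chosen from the tallies of order $O(\sqrt k\,\eps^{-1}\log(2/\eps))$ of any {\sc Approval Election}.
\end{theorem}
\begin{proof}
Assume $m>k$, since otherwise we elect everyone. Take $J$ from Lemma~\ref{lem:compare} with $B=k+1$ and $\sigma=\eta=\eps/10$. For sets $W$ and $T$ of size at most $k$, put
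\[
P_{W,T}=\frac{J(u+1,v)\,\big(J(1,v)-J(1,0)\big)}{(1-\eta)(1-2\eta)}.
\]
The second factor of the numerator is $0$ if $v=0$, and lies in $[1-2\eta,1]$ if $v\ge1$. For $v\ge1$, let $y=\max\{1,(\sqrt{u+1}-\sqrt v)/\eta\}$. Then $J(u+1,v)\le y^{-2}$ and $(u+1)/v\le(1+\eta)^2y^2$. Hence, for all ballots,
\[
\one[u<v]\le P_{W,T}\le\frac{(1+\eta)^2}{1-3\eta}\,\min\Big\{1,\frac v{u+1}\Big\},
\]
and the leading factor is less than $1+\eps$. Elect any $W$ such that $\E[P_{W,T}]<(1+\eps)|T|/k$ whenever $1\le|T|\le k$. By the left inequality, it has $\theta_c>1/(1+\eps)$.

It remains to check that the committee in Lemma~\ref{lem:bgp} qualifies. Given $T$, charge each voter her payments to $T\cap W$ plus $vr$. The average charge is at most $|T|/k$. Let $a$ be her reserve plus her payments to $W\setminus T$, so that $a\le\min\{1,(u+1)r\}$. Her charge is
\[
1-a+vr\ge1-a+\frac{av}{u+1}\ge\min\Big\{1,\frac v{u+1}\Big\}.
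\]
The right inequality above now gives $\E[P_{W,T}]<(1+\eps)|T|/k$.
\end{proof}

\subsection{Auditing by Polling}
A \emph{poll} draws voters independently from the profile, and asks each about at most $d$ candidates, which may be chosen adaptively. It must output a number in $[\bt_c/\alpha,\bt_c]$ with probability at least $2/3$. The tallies of order $d$ determine the probability of any sequence of $d$ answers. A fooling pair of order $d$ therefore defeats every poll, whatever its size. Above the threshold, a finite poll suffices, but it has to be large.

\begin{theorem}[Proved in Appendix~\ref{app:poll}]\label{thm:poll}
For $0<\eps\le1$ and $m\ge k$, the audit of order $d$ in Theorem~\ref{thm:upper} can be carried out by asking $d$ questions to each of $(m/\eps)^{O(d)}$ voters. For every constant $\alpha>1$ there is a $c>0$ such that, for large $k$, an $\alpha$-approximate poll with at most $ck$ questions per voter needs at least $2^{c\sqrt k}$ voters.
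\end{theorem}

\section{Conclusion}
For constant factors, auditing the core of an {\sc Approval Election} takes tallies of order $\Theta(k^{3/4})$, and the obstruction is a deviation to about $\sqrt k$ candidates. Three questions remain. For growing $\alpha$, our bounds differ by a factor $O(\log^2\alpha)$. The two bounds on the size of a poll in Theorem~\ref{thm:poll} do not match. Finally, our audits search over all deviations, and we do not know what can be achieved in time polynomial in the number of tallies.

\appendix
\section{Factors Close to One: Proof of Theorem~\ref{thm:small}}
\label{app:small}
Let $\eps_0>0$ be a sufficiently small absolute constant. For $\eps\ge\eps_0$, use Theorem~\ref{thm:lower} with $\alpha=2$. The case $\eps<1/k$ follows from the case $\eps=1/k$, where the claimed order is already $\Omega(k)$. We therefore assume $1/k\le\eps\le\eps_0$.

Let $g=2h$ be the largest even integer with $200^g\le1/\eps$. Then $g=\Theta(\log(1/\eps))$, and we may assume $g\ge8$. Put
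\[
t=\Big\lfloor\tfrac14\min\big\{k,\sqrt{kg/\eps}\big\}\Big\rfloor\ge\frac1{8\eps}\ge\frac{200^g}8.
\]
It suffices to construct a pair of order $\Omega(\sqrt{kt})$.

\paragraph{The Dual Polynomial.} We take mass from type $t+g$, whose prices are lower than those of type $t$ by a factor $g+1$. Apply Lemma~\ref{lem:local} with $L=48$, $r=\lfloor t/96\rfloor$ and $r'=\lfloor k/96\rfloor$. Let $Y$ consist of the $g$ odd integers in $(-3g,-g)$, and let
\[
f(x)=-\chi(x)\,p(t+g+x),\qquad\chi(x)=\prod_{i=1}^h\Big(1-\frac{x^2}{(48i)^2}\Big).
\]
Let $\psi(u)$ be the coefficient of $p(u)$ in~\eqref{eq:local}. Then $\psi$ annihilates all polynomials of degree less than $c_0\sqrt{rr'}-g=\Omega(\sqrt{kt})$. We have $\psi(t+g)=-1$, and the rest of $\psi$ has two parts.

The \emph{far part} comes from the terms with $j\ne0$. These vanish for $|j|\le h$, so this part is supported in $[t/2,t)\cup(t+g,k]$. For $|j|>h$,
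\[
|\chi(48j)|\le\frac{j^{2h}}{(h!)^2}\le\Big(\frac{e|j|}h\Big)^g,\qquad|\omega(48j)|\ge\Big(\frac{48|j|}{3g}-1\Big)^g\ge\Big(\frac{7|j|}h\Big)^g.
\]
The far part thus has norm at most $3(e/7)^g\le0.1$.

The \emph{near part} comes from $Y$, and is supported in $(t-2g,t)$. For $y\in Y$, the $i$th factor of $\chi(y)$ has absolute value at most $h^2/i^2$, so $|\chi(y)|\le e^g$. Since $|y-48j|\ge1$, we have $|b_y|\le12g|\beta_y|$. Moreover,
\[
\sum_{y\in Y}|\beta_y|\le\sum_{i=0}^{g-1}\frac{(3g)^{g-1}}{2^{g-1}\,i!\,(g-1-i)!}=\frac{(3g)^{g-1}}{(g-1)!}\le(3e)^g.
\]
The near part thus has norm at most $12g(3e^2)^g\le50^g$.

Since $\psi$ sums to zero, $\sum_{u<t}\psi(u)=-\sum_{u\ge t}\psi(u)\ge0.9$.

\paragraph{The Profiles.} Let $\lambda=3\eps t/k$. Obtain $\nu$ from $\lambda|\psi|$ by adding mass at $t-1$ until $\sum_{u<t}\nu(u)=(1-\eps)t/k$. This is possible because $3\eps(50^g+0.1)\le1/2$. Let $\nu'=\nu+\lambda\psi\ge0$. Then $\sum_{u<t}\nu'(u)\ge(1+1.7\eps)t/k$, so $\theta_c<1/(1+\eps)$ under $\nu'$.

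We now check~\eqref{eq:prices} for $\nu$. For $u<t$, the quantity $t/(u+1)-1$ is zero at $t-1$, at most $4g/t$ on the near part, and at most $1$ on the far part. Since $50^g\cdot4g/t\le32g\,4^{-g}\le0.1$, we get
\[
t\sum_{u<t}\frac{\nu(u)}{u+1}\le(1-\eps)\frac tk+0.2\lambda=(1-0.4\eps)\frac tk.
\]
This is the first inequality. The types $u\ge t$ have total mass at most $1.1\lambda$, all of it on $u\ge t+g$. The left side of the second inequality is therefore at most
\[
\frac tk+1.1\lambda\Big(1+\frac tg\Big)\le\frac14+\eps+\frac{3.3}{16}<1.
\]
Lemma~\ref{lem:instances} completes the proof. \qed

\section{Polling: Proof of Theorem~\ref{thm:poll}}
\label{app:poll}
\paragraph{Upper Bound.} Each $P_T$ from Section~\ref{sec:upper} is bounded by $2$ in absolute value on all ballots. It is therefore a combination of at most $(m+1)^d$ parity functions of at most $d$ entries, with coefficients of absolute value at most $2$. By Hoeffding's inequality, $(m/\eps)^{O(d)}$ voters suffice to estimate the means of all these parities to within $\eps/(10k(m+1)^d)$, with probability $2/3$. This estimates every $\E[P_T]$ to within $\eps/(5k)$. Add $\eps/(5k)$ to each estimate and proceed as in Lemma~\ref{lem:major}. By~\eqref{eq:slack}, the approximation factor is at most $1+\eps/2+2\eps/5\le1+\eps$.

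\paragraph{Lower Bound.} Assume $\alpha\ge2$. Use the pair from the proof of Theorem~\ref{thm:lower}, but with $K=2t$. Then $t=\Theta(\sqrt k)$, the function $\psi$ is supported on $[0,2t]$, and it annihilates all polynomials of degree less than some $D=\Omega(t)$. The norm of $\lambda\psi$ is at most $2$.

Reveal for free whether the voter approves $T_0$. The voters who do not have empty ballots, and have the same mass in both profiles. We may assume that each other voter is asked about exactly $d$ distinct members of $W$. For type $u$, the number $X_u$ of positive answers is hypergeometric, however the questions are chosen. Given this number, all answer sequences are equally likely. We have
\[
\Pr[X_u=a]=\sum_{j=a}^d(-1)^{j-a}\binom ja\E\binom{X_u}j,\qquad\E\binom{X_u}j=\binom uj\binom dj\Big/\binom kj.
\]
For $2d\le k$, the total variation distance between one voter's answers in the two profiles is therefore at most
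\[
\frac12\sum_{j=0}^d\Big(\frac{2d}k\Big)^j\,\Big|\sum_u\lambda\psi(u)\binom uj\Big|\le\Big(\frac{2d}k\Big)^D4^t,
\]
since the terms with $j<D$ vanish. If $d\le ck$ and $c$ is small enough in terms of $\alpha$, this is at most $2^{-t}$. The bound holds after any history, so the transcripts of a poll of $n$ voters are within distance $n2^{-t}$. A correct poll requires distance at least $1/3$, and hence $n\ge2^t/3$. \qed

\end{document}
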